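# Frequency Restoration under Adaptive Control with Bounded Features: a Direct Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive controllers can restore the frequency of a lossless power network whose net load is an unknown linear combination of known time-varying features. Cui, Shi, Shi and Zhang proved this for monotone base controllers, for initial states near an operating point and under a restriction on the phase angles. Their proof combines quadratic bounds on a Bregman distance with an invariance-like theorem.

This paper gives a shorter proof that uses only elementary calculus. We assume positive damping, bounded features (as the earlier proof implicitly does) and a constant feature at each bus (as the earlier model does). Moving the power setpoints into the coefficient of that constant yields an energy function that is nonnegative everywhere. Frequency restoration then follows from every initial state, with no restriction on the angles. Without the constant feature, the same calculation recovers the original local result. Two examples show that neither condition on the features can simply be removed from the global result.

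## I. Introduction

Frequency control has to return the grid to its nominal frequency while the net load changes. For constant net load, monotone local feedback stabilizes the swing dynamics near an operating point [1], and decentralized integral action removes the steady-state error [2], [3]. For loads generated by an exosystem, internal-model controllers are available [4]. Cui, Shi, Shi and Zhang [5] instead describe the net load through forecasting features and let each bus adapt the unknown coefficients online. Their main result [5, Theorem 1] is that the frequency deviations converge to zero from a suitable set of initial states.

The proof in [5], the only one known to us, measures energy relative to a solution of the power flow equations. The potential energy is then a Bregman distance, whose positivity is only guaranteed locally. The proof therefore restricts the angles, establishes convexity from a Hessian, and imports quadratic bounds from [6, Lemma 4]. It then applies an invariance-like theorem [7, Theorem 8.4] on a small sublevel set.

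In this paper, we show that none of these steps is needed. The model in [5] includes the constant $1$ among the features, so the power setpoint can be treated as part of an unknown coefficient. After this shift, the energy is a sum of positive definite quadratic forms and terms $1-\cos(\cdot)$. One differentiation shows that each frequency deviation is square integrable with bounded derivative, and this forces it to zero. For lossless networks with positive damping and bounded features, we obtain the conclusion of [5] from every initial state.

The ingredients have precedents. The closest is the global convergence of decentralized integral control under constant injections, due to Zhao, Mallada and Dörfler [2] and Weitenberg et al. [3, Theorem 2]. When $1$ is the only feature, our energy function is the one in [3] after completing a square. Their argument uses LaSalle's theorem for an autonomous system, so it does not directly cover time-varying features. The cancellation of the coefficient error is standard in adaptive control [8] and is also used in [5]. The last step, differentiating a cube, is Tao's alternative to Barbălat's lemma [9] (see also [10]), and we prove it in place. Our contribution is to notice that the shift applies to the adaptive controller and removes the local analysis.

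We also treat feature sets without a constant, so that our results contain [5, Theorem 1] whether or not that convention is adopted. All proofs are self-contained.

## II. Model and Problem Formulation

### A. Notations

Bold symbols denote vectors and matrices, and $[n]:=\{1,\dots,n\}$. We write $\delta_{ij}:=\delta_i-\delta_j$. A sum over $\{i,j\}\in\mathcal E$ counts each line once. The argument $t$ is dropped when there is no ambiguity.

### B. Model

We use the model of [5]. The network has buses $i\in[n]$ and a set $\mathcal E$ of lossless lines. The susceptances satisfy $B_{ij}=B_{ji}>0$ on lines and vanish otherwise. Bus $i$ has inertia $M_i>0$, damping $D_i>0$, frequency deviation $\omega_i$ and angle $\delta_i$, measured relative to the average angle. The dynamics are

$$
\begin{aligned}
\dot\delta_i&=\omega_i-\frac1n\sum_{j=1}^n\omega_j,\\
M_i\dot\omega_i&=p_i^*+\boldsymbol\phi_i(t)^\top\boldsymbol a_i-D_i\omega_i-u_i-\sum_{j=1}^nB_{ij}\sin\delta_{ij}.
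\end{aligned}
\tag{1}
$$

Here $p_i^*$ is a constant setpoint, $\boldsymbol\phi_i(t)$ is a known vector of features, measurable in $t$, and $\boldsymbol a_i$ is an unknown constant vector. The controller is

$$
u_i=\hat u_i(\omega_i)+\boldsymbol\phi_i(t)^\top\hat{\boldsymbol a}_i,
\qquad
\dot{\hat{\boldsymbol a}}_i=\omega_i\boldsymbol A_i\boldsymbol\phi_i(t).
\tag{2}
$$

The matrix $\boldsymbol A_i$ is symmetric positive definite. The base controller $\hat u_i:\mathbb R\to\mathbb R$ is nondecreasing with $\hat u_i(0)=0$.

A *solution* is a locally absolutely continuous function $\boldsymbol x=(\boldsymbol\delta,\boldsymbol\omega,\hat{\boldsymbol a})$ on $[0,\infty)$ that satisfies (1)–(2) almost everywhere. Statements about derivatives are understood in the same sense.

### C. Frequency restoration

The goal is to show that

$$
\lim_{t\to\infty}\omega_i(t)=0\qquad\forall i\in[n].
\tag{3}
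$$

Let $\mathcal X$ be the set of states with $|\delta_{ij}|<\pi/2$ on every line. In [5], the setpoints are assumed to satisfy

$$
p_i^*=\sum_{j=1}^nB_{ij}\sin\delta_{ij}^*\quad\forall i\in[n],
\qquad
\boldsymbol x^*:=(\boldsymbol\delta^*,\boldsymbol 0,\boldsymbol a)\in\mathcal X,
\tag{4}
$$

and the state is assumed to stay in $\mathcal X$. Under these conditions, [5, Theorem 1] asserts that (3) holds for all initial states in some nonempty set $\mathcal Q_\rho$.

## III. Leveraging the Constant Feature

This section states the two properties of the features that we use, and then removes the setpoints from the dynamics.

### A. Modeling the features

**Assumption 1.** *Each $\boldsymbol\phi_i$ is bounded on $[0,\infty)$.*

This is not written in the statement of [5, Theorem 1], but its proof requires it. The theorem invoked there [7, Theorem 8.4] needs a vector field that is locally Lipschitz in the state uniformly in time, and $\partial\dot\omega_i/\partial\hat{\boldsymbol a}_i=-\boldsymbol\phi_i(t)^\top/M_i$. Section V-A shows that, without Assumption 1, restoration can fail arbitrarily close to $\boldsymbol x^*$.

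**Assumption 2.** *One entry of each $\boldsymbol\phi_i$ is identically $1$.*

This is the standing convention of [5, Section III-A], where that entry represents the base load. Let $\boldsymbol e_i$ be the coordinate vector that selects it, so that $\boldsymbol\phi_i(t)^\top\boldsymbol e_i=1$.

### B. Intuition on the change of variables

The setpoints contribute a term to the usual energy that is linear in the angles and in general unbounded below. This term is what makes the analysis local. By Assumption 2, however, the injection at bus $i$ equals $\boldsymbol\phi_i^\top(\boldsymbol a_i+p_i^*\boldsymbol e_i)$. We therefore compare the estimate with the coefficient of the whole injection, and define

$$
\boldsymbol z_i:=\hat{\boldsymbol a}_i-\boldsymbol a_i-p_i^*\boldsymbol e_i,
\qquad
f_{ij}:=B_{ij}\sin\delta_{ij}.
$$

Then (1)–(2) give

$$
\begin{aligned}
M_i\dot\omega_i&=-D_i\omega_i-\hat u_i(\omega_i)-\boldsymbol\phi_i^\top\boldsymbol z_i-\sum_{j=1}^nf_{ij},\\
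\dot{\boldsymbol z}_i&=\omega_i\boldsymbol A_i\boldsymbol\phi_i,
\qquad
\dot\delta_{ij}=\omega_i-\omega_j,
\end{aligned}
\tag{5}
$$

in which the setpoints no longer appear. The shift is used only in the analysis, and the controller is unchanged.

## IV. Direct Analysis of Adaptive Controllers

We first prove the main result. We then reuse its proof for feature sets that contain no constant.

### A. Global frequency restoration

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Then, for any setpoints $p_i^*$ and any initial state, every solution of (1)–(2) satisfies $\lim_{t\to\infty}\omega_i(t)=0$ for all $i\in[n]$.*

Thus the set $\mathcal Q_\rho$ in [5, Theorem 1] can be taken to be the whole state space. Neither (4) nor the restriction to $\mathcal X$ is needed.

The proof uses the energy function

$$
V:=\frac12\sum_{i=1}^n\left(M_i\omega_i^2+\boldsymbol z_i^\top\boldsymbol A_i^{-1}\boldsymbol z_i\right)+\sum_{\{i,j\}\in\mathcal E}B_{ij}(1-\cos\delta_{ij}),
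\tag{6}
$$

every term of which is nonnegative.

**Lemma 1 (Dissipation of the energy).** *Along (5), we have $\dot V\le-\sum_{i=1}^nD_i\omega_i^2$.*

*Proof.* Differentiating (6) gives

$$
\begin{aligned}
\dot V&=\sum_{i=1}^n\omega_i\left(M_i\dot\omega_i+\boldsymbol\phi_i^\top\boldsymbol z_i\right)+\sum_{\{i,j\}\in\mathcal E}f_{ij}(\omega_i-\omega_j)\\
&\overset{(a)}{=}\sum_{i=1}^n\omega_i\Big(M_i\dot\omega_i+\boldsymbol\phi_i^\top\boldsymbol z_i+\sum_{j=1}^nf_{ij}\Big)\\
&\overset{(b)}{=}-\sum_{i=1}^n\omega_i\big(D_i\omega_i+\hat u_i(\omega_i)\big)
\overset{(c)}{\le}-\sum_{i=1}^nD_i\omega_i^2 .
\end{aligned}
$$

Step $(a)$ uses $f_{ij}=-f_{ji}$, step $(b)$ is (5), and step $(c)$ uses $\omega_i\hat u_i(\omega_i)\ge0$. ∎

*Proof of Theorem 1.* Integrating Lemma 1 yields

$$
V(t)+\sum_{i=1}^nD_i\int_0^t\omega_i^2\,d\tau\le V(0)\qquad\forall t\ge0 .
\tag{7}
$$

All terms on the left are nonnegative. Hence $\omega_i$ and $\boldsymbol z_i$ are bounded, and $\int_0^\infty\omega_i^2\,dt<\infty$.

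The functions $\boldsymbol\phi_i$ and $f_{ij}$ are bounded, and so is $\hat u_i(\omega_i)$ because $\hat u_i$ is monotone. By (5), $\dot\omega_i$ is bounded. Therefore

$$
\frac{d}{dt}\,\omega_i^3=3\,\omega_i^2\,\dot\omega_i
$$

is integrable on $[0,\infty)$. So $\omega_i^3$, and with it $\omega_i$, has a finite limit. This limit is zero because $\omega_i^2$ is integrable. ∎

**Remark 1.** If each $\hat u_i$ is continuous, a solution exists from every initial state. Carathéodory's theorem gives one locally. The bounds above hold on its interval of existence and bound $\dot{\boldsymbol x}$ there, so it extends to $[0,\infty)$.

### B. Features without a constant

This subsection is not needed for the model of [5]. It shows that the same proof works near $\boldsymbol x^*$ if Assumption 2 is dropped. Suppose (4) holds. Following the classical line-by-line form of the potential energy [11], let

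$$
U_{ij}(s):=\int_{\delta_{ij}^*}^{s}\left(\sin r-\sin\delta_{ij}^*\right)dr,
\qquad
\bar\rho:=\min_{\{i,j\}\in\mathcal E,\ \pm}B_{ij}U_{ij}(\pm\pi/2),
$$

with $\bar\rho=\infty$ if there are no lines. Since $U_{ji}(-s)=U_{ij}(s)$, the orientation of a line is irrelevant. The sine is strictly increasing on $[-\pi/2,\pi/2]$, so $U_{ij}\ge0$ on this interval and $\bar\rho>0$.

Let $\tilde V$ be (6) with $\boldsymbol z_i$ replaced by $\hat{\boldsymbol a}_i-\boldsymbol a_i$ and with $1-\cos\delta_{ij}$ replaced by $U_{ij}(\delta_{ij})$. This is the energy function of [5]. Define $\mathcal Q_\rho:=\{\boldsymbol x\in\mathcal X\mid\tilde V(\boldsymbol x)\le\rho\}$, which is a neighborhood of $\boldsymbol x^*$ for every $\rho>0$.

**Theorem 2.** *Suppose Assumption 1 and (4) hold. Then every solution of (1)–(2) that stays in $\mathcal X$ satisfies (3). Moreover, if $0\le\rho<\bar\rho$, every solution that starts in $\mathcal Q_\rho$ stays in $\mathcal Q_\rho$, and hence satisfies (3).*

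*Proof.* By (4), the equations (5) hold with

$$
\boldsymbol z_i:=\hat{\boldsymbol a}_i-\boldsymbol a_i,
\qquad
f_{ij}:=B_{ij}\left(\sin\delta_{ij}-\sin\delta_{ij}^*\right).
$$

As before, $f_{ij}=-f_{ji}$ is bounded, and the energy of line $\{i,j\}$ has time derivative $f_{ij}(\omega_i-\omega_j)$. So Lemma 1 and (7) hold for $\tilde V$. All terms of $\tilde V$ are nonnegative on the closure of $\mathcal X$. The proof of Theorem 1 therefore applies word for word to any solution that stays in $\mathcal X$.

A solution that starts in $\mathcal Q_\rho$ has $\tilde V(t)\le\rho$ for all $t$. At a first exit from $\mathcal X$, some line would have $|\delta_{ij}|=\pi/2$, giving $\tilde V\ge\bar\rho>\rho$. Hence there is no exit. ∎

**Remark 2.** The invariance of $\mathcal Q_\rho$ does not use Assumption 1, and $\boldsymbol\omega=\boldsymbol 0$ on $\mathcal Q_0$. So the literal claim of [5, Theorem 1], that some nonempty set works, holds even for unbounded features. Assumption 1 matters once the set is required to be a neighborhood of $\boldsymbol x^*$.

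## V. Case Study

We examine two small systems analytically to show the role of each assumption. They are not used in the proofs above.

### A. One-bus system with an unbounded feature

Take $n=1$, $M_1=1$, $D_1=1/2$, $\hat u_1(\omega)=\omega/2$, $p_1^*=0$, $\boldsymbol a_1=\boldsymbol 0$, $\boldsymbol A_1=\boldsymbol I$ and $\boldsymbol\phi_1=(1,g(t))$. Writing $\hat{\boldsymbol a}_1=(y,v)$, the closed loop is

$$
\dot\omega=-\omega-y-gv,\qquad \dot y=\omega,\qquad \dot v=g\omega .
\tag{8}
$$

Choose a smooth $w:[0,\infty)\to(0,1]$ with $\int_0^\infty w\,dt\le1$ that does not tend to zero. For example, add increasingly narrow bumps of height $1/2$ to $e^{-t}/2$. Set

$$
y:=\int_0^tw\,d\tau,\qquad
v:=\Big(5-w^2-y^2-2\int_0^tw^2\,d\tau\Big)^{1/2}\ge1,\qquad
g:=\frac{\dot v}{w}.
$$

Differentiating $v^2$ and dividing by $2w$ gives $gv=-\dot w-y-w$, so $(w,y,v)$ solves (8). By linearity, $\varepsilon(w,y,v)$ is a solution for every $\varepsilon>0$. Thus (3) fails from initial states arbitrarily close to $\boldsymbol x^*$, although Assumption 2 and (4) hold. Assumption 1 cannot be omitted from either theorem.

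### B. Two-bus system without the constant feature

Take $n=2$, $M_i=B_{12}=1$, $D_i=1/8$, $\hat u_i(\omega)=\omega/8$, $\boldsymbol\phi_i\equiv0$ and $p_1^*=-p_2^*=1/2$. Then Assumption 1 holds, and (4) holds with $\delta_{12}^*=\pi/6$. The angle difference $s:=\delta_{12}$ obeys

$$
\ddot s=1-\dot s/4-2\sin s,
$$

so $H:=\dot s^2/2-2\cos s$ satisfies $\dot H=\dot s(1-\dot s/4)$.

Start from $s=0$ and $\dot s=4$, where $H=6$. As long as $H\ge4$, we have $\dot s^2\ge4$, and so $\dot s\ge2$ by continuity. At a first time with $H=4$, we would have $2\le\dot s\le\sqrt{12}<4$. This gives $\dot H>0$, which is impossible when $H$ reaches $4$ from above.

Hence $\omega_1-\omega_2=\dot s\ge2$ for all time. Assumption 2 cannot be omitted from Theorem 1.

## VI. Conclusion

This paper gives a direct proof of frequency restoration for the adaptive controller of [5] on lossless networks with positive damping. When the features are bounded and include a constant, one change of variables makes the energy nonnegative everywhere, and restoration follows from every initial state. When they are bounded but include no constant, the same calculation gives an explicit neighborhood of the operating point from which the frequency is restored. As in [5], the features must represent the net load exactly and the control actions are unconstrained. Prediction errors and actuator limits are left for future work.

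## References

[1] W. Cui, Y. Jiang, and B. Zhang, "Reinforcement learning for optimal primary frequency control: A Lyapunov approach," *IEEE Transactions on Power Systems*, vol. 38, no. 2, pp. 1676–1688, 2023.

[2] C. Zhao, E. Mallada, and F. Dörfler, "Distributed frequency control for stability and economic dispatch in power networks," in *Proc. American Control Conference*, 2015, pp. 2359–2364.

[3] E. Weitenberg, Y. Jiang, C. Zhao, E. Mallada, C. De Persis, and F. Dörfler, "Robust decentralized secondary frequency control in power systems: Merits and trade-offs," arXiv:1711.07332, 2017.

[4] S. Trip, M. Bürger, and C. De Persis, "An internal model approach to (optimal) frequency regulation in power grids with time-varying voltages," arXiv:1403.7019, 2014.

[5] W. Cui, G. Shi, Y. Shi, and B. Zhang, "Leveraging predictions in power system frequency control: An adaptive approach," arXiv:2305.12044, 2023.

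[6] E. Weitenberg, C. De Persis, and N. Monshizadeh, "Exponential convergence under distributed averaging integral frequency control," *Automatica*, vol. 98, pp. 103–113, 2018.

[7] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[8] J.-J. E. Slotine and W. Li, *Applied Nonlinear Control*. Prentice Hall, 1991.

[9] G. Tao, "A simple alternative to the Barbălat lemma," *IEEE Transactions on Automatic Control*, vol. 42, no. 5, p. 698, 1997.

[10] B. Farkas and S.-A. Wegner, "Variations on Barbălat's lemma," *American Mathematical Monthly*, 2016; arXiv:1411.1611.

[11] A. R. Bergen and D. J. Hill, "A structure preserving model for power system stability analysis," *IEEE Transactions on Power Apparatus and Systems*, vol. PAS-100, no. 1, pp. 25–35, 1981.
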